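\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Analysis of the De-correlated Score Test for High-Dimensional Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Kolar and Shojaie proposed a de-correlated score test for edges of a high-dimensional Hawkes network, and bounded the distance between its null distribution and the $\chi^2$ law. We give a short proof of this bound, in which the only concentration result quoted is the Azuma--Hoeffding inequality. The proof uses fewer assumptions and yields a faster rate. It also shows that the original statement needs one correction. The score has to be orthogonal to the direction of the background intensity. This is automatic if the intercept column is scaled like the other columns, but not if it is left unscaled, as it was originally. We prove the bound for the scaled statistic in general and for the original statistic whenever orthogonality holds, and we show that the bound is false when orthogonality fails.
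\end{abstract}

\section{Introduction}

When many neurons are recorded together, a basic question is whether the spikes of one of them alter the firing of another. The process of \citet{Hawkes} turns this into a question about a regression coefficient. The regression is an awkward one: there may be more covariates than observations, each covariate depends on the whole past, and the noise variance moves with the signal.

For independent data, \citet{NL} removed the effect of a high-dimensional nuisance parameter by de-correlating the score. \citet{ZR} carried the method over to autoregressions, and \citet{WKS}, henceforth WKS, to Hawkes processes. Theorem~1 of WKS is their main result. It states that under the null hypothesis their statistic satisfies
\begin{equation}\label{eq:WKS}
\sup_x\big|\P(\wh U_T\le x)-F_d(x)\big|
\le C_1p^2Te^{-C_2T^{1/5}}+C_3s^2\rho^2T^{-1/5}+C_4T^{-1/8}.
\end{equation}
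Here $p$ is the number of units, $T$ is the length of the record, $s$ and $\rho$ are sparsity levels, and $F_d$ is the $\chi^2_d$ distribution function. Their proof, the only one we know of, passes through two propositions and more than a dozen lemmas. It draws on the weak dependence inequality of \citet{Chen}, the spectral density of the Hawkes process, and a martingale central limit theorem of \citet{GH} and \citet{ZR}. All our references to WKS concern the July 2020 preprint; we have not consulted the later journal version.

This paper proves a stronger bound than \eqref{eq:WKS} with none of these tools. Three observations make this possible. (i) Bounded intensities allow the process to be generated by copying earlier values at random. One application of the Azuma--Hoeffding inequality then covers every Lipschitz function of the covariates, including those that involve the changing variance. (ii) The randomness of the latest time bin is enough to bound the relevant eigenvalues from below, so no spectral analysis is needed. (iii) A single four-term identity accounts for all the estimated quantities, without an intermediate known-variance statistic. The normal approximation is proved directly. The identity in (iii) also reveals a bias term that WKS take to be zero. It need not be zero, and so \eqref{eq:WKS} cannot be proved exactly as stated. A change to one column of the auxiliary regression removes it.

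The devices we use have earlier sources. The copying construction is a decomposition in the sense of \citet{Kalikow}, given for this model by \citet[Section~4.2.3]{ORB}. They derive concentration from it under an exponential moment condition on the lags, and they too use conditional randomness to control Gram matrices. Bounding martingale increments by a coupling is the method of \citet{CCKR}; see \citet{CGT} for chains with unbounded memory. Our normal approximation is Lindeberg's method in the form of \citet{Bolthausen}. Its error terms are summed through a log-determinant, a device familiar from \citet{LW} and used for martingale approximation by \citet{WWR} and \citet{Wu}. The last paper obtains much sharper rates when the total conditional variance is deterministic.

\section{The Linear Hawkes Process}\label{sec:model}

Let $Y(t)\in\{0,1\}^p$, $t\in\mathbb Z$, be a stationary process recording which units fire in bin $t$, and let $\mathcal H_t=\sigma\{Y(r):r<t\}$. Given $\mathcal H_t$, the coordinates $Y_k(t)$ are independent Bernoulli variables with means
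\begin{equation}\label{eq:model}
\lambda_k(t)=\mu_k+\sum_{l=1}^p\beta_{kl}x_l(t),
\qquad
x_l(t)=\sum_{r\ge1}\kappa_l(r)Y_l(t-r).
\end{equation}
The kernels $\kappa_l$ are known, and the coefficients $\beta_{kl}$ may have either sign.

WKS introduce the process in continuous time, but \eqref{eq:model} is the model for which their test is defined. Their statistic is a sum over $t=1,\dots,T$, their noise variance is $\lambda(1-\lambda)$, and their population moments do not depend on $t$. Conditional independence is the binned form of the absence of simultaneous events. A literal continuous-time reading would in any case leave no network to study: arbitrarily many events of one unit can then fall in a short window, so their two-sided bound on the intensities would force every $\beta_{kl}$ to vanish.

\section{Testing}\label{sec:test}

Fix a unit $i$ and a set $J\subset\{1,\dots,p\}$ of size $d$. The null hypothesis is
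\[
H_0:\ \beta_{ij}=0\quad\text{for all }j\in J.
\]
We suppress the argument $t$ where possible, and write $\av f=T^{-1}\sum_{t=1}^Tf(t)$. Put
\[
\lambda=\lambda_i,\quad \sigma^2=\lambda(1-\lambda),\quad \epsilon=Y_i-\lambda,\quad
x_0=1,\quad \theta=(\theta_0,\dots,\theta_p)=(\mu_i,\beta_{i1},\dots,\beta_{ip}).
\]
The scaled columns are $z_k=x_k/\sigma$ for $1\le k\le p$. We treat two choices of intercept column together:
\[
\text{(U)}\quad z_0=1,\qquad\qquad \text{(S)}\quad z_0=x_0/\sigma .
\]
WKS use the unscaled choice (U). For $j\ge1$, let $w_j^*$ be the coefficient vector of the $L^2$ projection of $z_j$ on $z_{-j}=(z_k)_{0\le k\le p,\,k\ne j}$, and let $z_j^*=z_j-z_{-j}^\top w_j^*$ be the residual. With $z_J^*=(z_j^*)_{j\in J}$, define
\[
S=\av{\epsilon z_J^*/\sigma},\qquad \Upsilon=\E\big[z_J^*z_J^{*\top}\big],\qquad b=\E\big[z_J^*/\sigma\big].
\]
Under (S) we have $b=\E[z_J^*z_0]=0$.

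Given estimators $\wh\theta$ and $\wh w_j$, put $\wh\lambda=\sum_{k=0}^p\wh\theta_kx_k$. (The intercept is missing from the display defining $\wh\lambda$ in WKS, but is included in their proofs.) Define $\wh\sigma$ and $\wh z_k$ by substituting $\wh\lambda$ for $\lambda$, and let
\[
\wh z_j^*=\wh z_j-\wh z_{-j}^\top\wh w_j,\qquad
\wh\epsilon=Y_i-\sum_{0\le k\le p,\ k\notin J}\wh\theta_kx_k .
\]
The test rejects for large values of
\[
\wh U_T=T\,\wh S^\top\wh\Upsilon^{-1}\wh S,
\qquad\text{where}\quad
\wh S=\av{\wh\epsilon\,\wh z_J^*/\wh\sigma},\quad
\wh\Upsilon=\av{\wh z_J^*\wh z_J^{*\top}}.
\]
If one of these expressions is undefined, set $\wh U_T=0$.

\section{Theoretical Guarantees}\label{sec:theory}

Let $s=\max_j\|w_j^*\|_0$ and $\rho=\max\{1,\max_k\|\beta_k\|_0\}$, where $\beta_k=(\beta_{kl})_l$. Since $\E[z_jz_0]>0$, we always have $s\ge1$. We need three assumptions.

\begin{assumption}\label{a1}
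Almost surely, $0<\lambda_{\min}\le\lambda_k(t)\le\lambda_{\max}<1$ for all $k$ and $t$.
\end{assumption}

This is Assumption~3 of WKS. The inequality $\lambda_{\max}<1$ is implicit there, since they deduce that $\sigma^2$ is bounded away from zero.

\begin{assumption}\label{a2}
For all $k$, we have $\kappa_k\ge0$, $\kappa_k(1)\ge\kappa_{\min}>0$ and $\sum_{r\ge1}\kappa_k(r)\le K<\infty$.
\end{assumption}

This is the positivity and integrability in their Assumption~4, with names for the two features of the kernels on which our constants depend. No rate of decay is imposed.

\begin{assumption}\label{a3}
With probability at least $1-\pi_T$,
\[
\|\wh\theta-\theta\|_1\le C_0\rho T^{-2/5}
\qquad\text{and}\qquad
\max_{j\in J}\|\wh w_j-w_j^*\|_1\le C_0s\rho T^{-2/5}.
\]
\end{assumption}

This is the $\ell_1$ part of their Assumptions~5 and~6, in which $\pi_T=Cp^2Te^{-cT^{1/5}}$. We do not assume the $\ell_2$ part, their Assumptions~1 and~2 on the connectivity matrix, or their growth condition on $s^2\rho^2\log p$.

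\begin{theorem}\label{thm1}
Suppose that Assumptions~\ref{a1}--\ref{a3} and $H_0$ hold. Use either {\rm(S)}, or {\rm(U)} in a model with $b=0$. Then, for all $T\ge3$,
\begin{equation}\label{eq:main}
\sup_x\big|\P(\wh U_T\le x)-F_d(x)\big|
\le \pi_T+Cp^2e^{-cT^{1/5}}+Cs\rho^2T^{-3/10}+C\sqrt s\,T^{-1/4}(\log T)^{3/2}.
\end{equation}
Under {\rm(S)}, the constants $C,c>0$ depend only on $d,\lambda_{\min},\lambda_{\max},\kappa_{\min},K$ and $C_0$. Under {\rm(U)}, they depend also on a bound $B$ for the Euclidean norms of the non-intercept parts of $w_j^*$, $j\in J$.
\end{theorem}

The bound is uniform over all null models that share these constants. The quantity $B$ is determined by the parameters and the kernels, on which WKS also let their constants depend. Each of the last two terms of \eqref{eq:main} is at most $Cs^2\rho^2T^{-1/5}$. Hence, with the $\pi_T$ of WKS, \eqref{eq:main} implies \eqref{eq:WKS}, even without the term $T^{-1/8}$. (For the empty network WKS have $\rho=0$. There $s=1$, and our last two terms are $O(T^{-1/8})$.)

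The condition $b=0$ is absent from the statement in WKS, but their proof uses it. In the proof of their Lemma~6 it is deduced from $\E[z_j^*\mid x]=0$, which fails because $z_j^*$ is a nonzero function of $x=(x_1,\dots,x_p)$. The next result shows that no other argument can avoid the condition.

\begin{theorem}\label{thm2}
Use {\rm(U)}, and fix a model satisfying Assumptions~\ref{a1}--\ref{a2} and $H_0$.
\begin{itemize}
\item[(a)] Suppose that $b\ne0$. Take any estimators satisfying Assumption~\ref{a3} with $\pi_T\to0$, for instance the true values, and add $(C_0\rho+1)T^{-2/5}$ to $\wh\theta_0$. Then $\wh U_T\to\infty$ in probability.
\item[(b)] We have $b>0$ if $p=2$, $i=1$, $J=\{2\}$, $\mu_1=\mu_2=0.2$, $\kappa_1(r)=\kappa_2(r)=e^{-r}$, $\beta_{11}=0.3$, and the other coefficients are zero.
\end{itemize}
\end{theorem}

The model in (b) satisfies Assumptions~1--4 of WKS, and the shift in (a) changes only the constant in their Assumption~5. Their Theorem~1 is therefore false as printed. For a fixed model, its conclusion holds for all admissible estimators if and only if $b=0$.

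\section{Discussion}

We have obtained the null distribution of the de-correlated score test from a random copying construction, a conditional variance bound and Lindeberg's method. In practice, the intercept of the auxiliary regression should be divided by $\wh\sigma$ along with the other columns. This amounts to regressing $x_j$ on a constant and the remaining covariates with weights $\wh\sigma^{-2}$. The vector $w_j^*$ and its sparsity $s$ then refer to this weighted regression.

As in Theorem~1 of WKS, the rates of the nuisance estimators are hypotheses here. We have not revisited their separate results on the lasso, on power, or on confidence regions.

\section*{Appendix A: Proof of Main Results}

We show that $\wh U_T^{1/2}$ is close to the norm of a martingale, and that this martingale is nearly Gaussian. The argument uses a concentration inequality (Proposition~\ref{conc}), bounds on $\Upsilon$ and $w_j^*$ (Proposition~\ref{eig}), and a normal approximation (Proposition~\ref{clt}). All three are proved in Appendix~B.

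Constants $C,c$, and those implicit in $O(\cdot)$, have the dependence stated in Theorem~\ref{thm1}. An unmarked norm is the Euclidean or operator norm. For a random variable $R\ge0$ we write
\[
D(R)=\sup_r\big|\P(R\le r)-\P(\|Z\|\le r)\big|,\qquad Z\sim N(0,I_d).
\]
The Azuma--Hoeffding inequality states that martingale differences $\xi_m$ with $|\xi_m|\le c_m$ satisfy $\P(|\sum_m\xi_m|>u)\le2\exp\{-u^2/(2\sum_mc_m^2)\}$.

\subsection*{Proof of Theorem~\ref{thm1}}

Put
\[
\eta=\rho T^{-2/5},\qquad \Delta=s\rho^2T^{-3/10}+\sqrt s\,T^{-1/4}(\log T)^{3/2},
\]
so that $s\eta\le\Delta$ and $\sqrt T\,s\eta^2\le\Delta$. We may assume that $\Delta$ is less than a small constant, since otherwise \eqref{eq:main} is trivial. The condition $b=0$ is used only in Step~4.

Write $z_j^*=a_j^\top z$ and $\wh z_j^*=\wh a_j^\top\wh z$, where $a_j$ has entry $1$ in position $j$ and $-w_j^*$ elsewhere, and likewise for $\wh a_j$. Proposition~\ref{eig} gives $\|a_j\|_1\le C\sqrt s$ for $j\in J$, and $cI\preceq\Upsilon\preceq CI$. Let $g=z/\sigma$ and $\wh g=\wh z/\wh\sigma$. Thus $g_k=x_k/\{\lambda(1-\lambda)\}$, except that $g_0=\{\lambda(1-\lambda)\}^{-1/2}$ under (U). Let $g_k'$ be the derivative of this expression in $\lambda$, with $x_k$ held fixed. Since $0\le x_k\le\max(1,K)$, each of $z_k(t)$, $g_k(t)$ and $g_k'(t)$ is bounded by $C$. Each is also $\mathcal H_t$-measurable.

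\medskip\noindent\textbf{Step 1: a good event.}
Let $\mathcal E$ be the event that the bounds in Assumption~\ref{a3} hold and that, for all $0\le k,l\le p$ and $j\in J$,
\begin{gather}
|\av{\epsilon g_k}|\le\eta,\qquad |\av{\epsilon g_k'x_l}|\le\eta,\label{e1}\\
\big|\av{x_kz_j^*/\sigma}-\E[x_kz_j^*/\sigma]\big|\le\sqrt s\,\eta,\label{e2}\\
\big\|\av{z_J^*z_J^{*\top}}-\Upsilon\big\|\le sT^{-1/2}\log T.\label{e3}
\end{gather}
The averages in \eqref{e1} are averages of bounded martingale differences, so the Azuma--Hoeffding inequality applies to them. For the others we use Proposition~\ref{conc}. By Lemma~\ref{range}, $\|\beta_i\|_1\le C$. Hence $1/\sigma$, $x_k$, $z_k$ and products of up to three of them are bounded $C$-Lipschitz functions of $x$, in the sense of \eqref{eq:lip}. By linearity, $x_kz_j^*/\sigma$ is $C\sqrt s$-Lipschitz and the entries of $z_J^*z_J^{*\top}$ are $Cs$-Lipschitz. So each inequality in \eqref{e1}--\eqref{e2} fails with probability at most $2e^{-cT\eta^2}$, and \eqref{e3} fails with probability at most $Ce^{-c(\log T)^2}\le C/T$. Therefore
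\begin{equation}\label{eq:prob}
\P(\mathcal E^c)\le\pi_T+Cp^2e^{-cT^{1/5}}+C/T.
\end{equation}

\medskip\noindent\textbf{Step 2: the score.}
Work on $\mathcal E$, and let $\delta=\wh\theta-\theta$. At every $t$ we have $\wh\lambda-\lambda=\sum_l\delta_lx_l=O(\eta)$, so $\wh\lambda$ stays away from $0$ and $1$. Taylor's theorem in the scalar $\lambda$ gives, uniformly in $k$ and $t$,
\begin{equation}\label{eq:taylor}
\wh z_k-z_k=O(\eta),\qquad \wh g_k-g_k=g_k'\sum_l\delta_lx_l+O(\eta^2)=O(\eta).
\end{equation}
Since $\|\wh a_j-a_j\|_1\le C_0s\eta$, it follows that $\|\wh a_j\|_1\le C\sqrt s$ and
\begin{equation}\label{eq:point}
\wh z_j^*-z_j^*=O(s\eta),\qquad \wh a_j^\top\wh g-a_j^\top g=O(s\eta).
\end{equation}
Under $H_0$ we have $\wh\epsilon=\epsilon-\nu$, where $\nu=\sum_{k\notin J}\delta_kx_k=O(\eta)$ and the sum includes $k=0$. Consequently,
\[
\wh S_j-S_j=(\wh a_j-a_j)^\top\av{\epsilon g}
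+\wh a_j^\top\av{\epsilon(\wh g-g)}
-\av{\nu(\wh a_j^\top\wh g-a_j^\top g)}
-\sum_{k\notin J}\delta_k\av{x_kz_j^*/\sigma}.
\]
The first term is $O(s\eta^2)$ by \eqref{e1}. The second is $O(\sqrt s\,\eta^2)$ by \eqref{e1} and \eqref{eq:taylor}. The third is $O(s\eta^2)$ by \eqref{eq:point}. In the last sum, $\E[x_kz_j^*/\sigma]$ equals $\E[z_kz_j^*]=0$ when $k\ge1$, and equals $b_j$ when $k=0$. By \eqref{e2}, that sum is $\delta_0b_j+O(\sqrt s\,\eta^2)$. Hence
\begin{equation}\label{eq:score}
\|\wh S-S+\delta_0b\|\le Cs\eta^2\qquad\text{on }\mathcal E.
\end{equation}

\medskip\noindent\textbf{Step 3: the variance.}
The right side of \eqref{e3} is $O(s\eta)$, so $\av{(z_j^*)^2}\le C$ on $\mathcal E$. By \eqref{eq:point} and the Cauchy--Schwarz inequality, each entry of $\wh\Upsilon-\av{z_J^*z_J^{*\top}}$ is $O(s\eta)$. Together with \eqref{e3} and $\Upsilon\succeq cI$, this gives
\begin{equation}\label{eq:var}
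(1-C\Delta)\Upsilon\preceq\wh\Upsilon\preceq(1+C\Delta)\Upsilon\qquad\text{on }\mathcal E.
\end{equation}

\medskip\noindent\textbf{Step 4: the distribution.}
Let $V=\sqrt T\,\Upsilon^{-1/2}S$. Then $V=\sum_tv_t\xi_t$, where $\xi_t=\epsilon(t)/\sigma(t)$ and $v_t=(T\Upsilon)^{-1/2}z_J^*(t)$. Take $\alpha=C'sT^{-1/2}\log T$ with a sufficiently large constant $C'\ge1$. Then $\|v_t\|\le C\sqrt{s/T}\le\alpha$, and \eqref{e3} implies $\|\sum_tv_tv_t^\top-I\|\le\alpha$. Also $1/T\le\alpha\le C'\Delta^2\le1/2$. Proposition~\ref{clt} yields
\[
D(\|V\|)\le C/T+C\sqrt\alpha\log T\le C\Delta.
\]
Since $b=0$, \eqref{eq:score} and \eqref{eq:var} show that $\big|\wh U_T^{1/2}-\|V\|\big|\le C\Delta(1+\|V\|)$ on $\mathcal E$. By Lemma~\ref{pert}, $D(\wh U_T^{1/2})\le\P(\mathcal E^c)+C\Delta$. With \eqref{eq:prob}, this is \eqref{eq:main}. \qed

\subsection*{Proof of Theorem~\ref{thm2}}

(a) The shifted estimators satisfy Assumption~\ref{a3} with constant $2C_0+1$, so Steps~1--3 apply to them. Thus, with probability tending to one, \eqref{eq:score} and \eqref{eq:var} hold and $\delta_0\ge T^{-2/5}$. Moreover $\E\|S\|^2=\mathrm{tr}(\Upsilon)/T$. So, with probability tending to one, $\|\wh S\|\ge\|b\|T^{-2/5}/2$ and $\wh U_T\ge c\|b\|^2T^{1/5}$.

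(b) For every past, both intensities lie in $[0.2,0.4]$. The construction in the proof of Proposition~\ref{conc} produces the stationary process, and its two units are independent. Let $m=\E x_2>0$. Since $\sigma$ is a function of $x_1$, the variable $(x_2-m)/\sigma$ is orthogonal to every bounded function of $x_1$. Let $\zeta$ be the residual of $1/\sigma$ after projection on $\{1,z_1\}$. Then
\[
z_2^*=(x_2-m)/\sigma+m\zeta,\qquad b=m\,\E[\zeta/\sigma]=m\,\E\zeta^2 .
\]
If $\zeta=0$, then $1=u\sigma+vx_1$ almost surely for some constants $u,v$. As $\sigma$ is a strictly concave function of $x_1$, at most two values of $x_1$ solve this equation. However, the four values of $(Y_1(t-1),Y_1(t-2))$ all have positive probability, and they place $x_1(t)$ in four disjoint intervals, because $\sum_{r>n}e^{-r}<e^{-n}$. Hence $b>0$. \qed

\section*{Appendix B: Auxiliary Results}

Assumptions~\ref{a1} and~\ref{a2} are in force throughout. The vector $x(t)=(x_1(t),\dots,x_p(t))$ takes values in the box $\mathcal X=\prod_l[0,\sum_r\kappa_l(r)]$. Let $\lambda_k^-$ and $\lambda_k^+$ be the minimum and maximum of $\mu_k+\beta_k^\top x$ over $\mathcal X$, and let $\gamma=\lambda_{\max}-\lambda_{\min}<1$.

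\begin{lemma}\label{range}
For every $k$, $\lambda_{\min}\le\lambda_k^-\le\lambda_k^+\le\lambda_{\max}$. Consequently $\sum_{l,r}|\beta_{kl}|\kappa_l(r)=\lambda_k^+-\lambda_k^-\le\gamma$, and $\|\beta_k\|_1\le1/\kappa_{\min}$.
\end{lemma}

\begin{proof}
By Assumption~\ref{a1} and conditional independence, every configuration of the last $n$ bins has positive probability. Take the one in which unit $l$ fires in every bin if $\beta_{kl}>0$, and in none otherwise. On that event $\lambda_{\max}\ge\lambda_k(t)\ge\lambda_k^+-\sum_l|\beta_{kl}|\sum_{r>n}\kappa_l(r)$. Now let $n\to\infty$. The argument for $\lambda_k^-$ is symmetric.
\end{proof}

Call $f:\mathcal X\to\mathbb R$ \emph{$L$-Lipschitz} if there are $L_k\ge0$ with
\begin{equation}\label{eq:lip}
|f(x)-f(x')|\le\sum_kL_k|x_k-x_k'|\quad\text{for all }x,x'\in\mathcal X,\qquad \sum_kL_k\le L.
\end{equation}

\begin{proposition}\label{conc}
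If $f$ is $L$-Lipschitz, then for all $u>0$,
\[
\P\big(|\av{f(x)}-\E f(x)|>Lu\big)\le2\exp\{-(1-\gamma)^2Tu^2/(2K^2)\}.
\]
\end{proposition}

\begin{proof}
Give each site $(k,t)$ an independent instruction, drawn as follows:
\begin{itemize}
\item[--] for each $(l,r)$, with probability $|\beta_{kl}|\kappa_l(r)$, point to the site $(l,t-r)$, and set $Y_k(t)$ equal to $Y_l(t-r)$ if $\beta_{kl}>0$ and to $1-Y_l(t-r)$ if $\beta_{kl}<0$;
\item[--] with probability $\lambda_k^-$, set $Y_k(t)=1$;
\item[--] with probability $1-\lambda_k^+$, set $Y_k(t)=0$.
\end{itemize}
By Lemma~\ref{range} these probabilities sum to one. For any given past, the instructions at time $t$ produce independent Bernoulli variables with the means \eqref{eq:model}.

The \emph{line} of a site starts at that site and follows the pointers until it meets a constant instruction. At each step it continues with probability at most $\gamma$. Let $P_k(n)$ be the probability that the line of $(k,t)$ visits time $t-n$, which is zero for $n<0$. Then
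\begin{equation}\label{eq:line}
\sum_{n}P_k(n)\le1/(1-\gamma).
\end{equation}
All lines are almost surely finite, so the instructions determine a stationary process satisfying \eqref{eq:model}. It has the law of the given process. To see this, take an independent copy of the given process up to time $-n$ and continue it with the instructions. The result has the given law, and it agrees with our construction at each site whose line stays after time $-n$. For any finite set of sites, this event has probability tending to one as $n\to\infty$.

Let $W=\sum_{t=1}^Tf(x(t))$, and let $\mathcal G_m$ be generated by the instructions at times up to $m$. Obtain $W'$ from $W$ by redrawing all instructions at time $m$. The value at a site can change only if its line visits time $m$. That event is determined by the instructions after time $m$, so it is independent of $\mathcal G_m$. Hence
\[
\big|\E[W\mid\mathcal G_m]-\E[W\mid\mathcal G_{m-1}]\big|
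=\big|\E[W-W'\mid\mathcal G_m]\big|
\le c_m:=\sum_{t=1}^T\sum_{k,r}L_k\kappa_k(r)P_k(t-r-m).
\]
Put $A=KL/(1-\gamma)$. Applying \eqref{eq:line} to the sum over $t$ gives $c_m\le A$, and applying it to the sum over $m$ gives $\sum_mc_m\le AT$. Thus $\sum_mc_m^2\le A^2T$, and the Azuma--Hoeffding inequality gives
\[
\P\big(|W-\E[W\mid\mathcal G_{-n}]|>TLu\big)\le2\exp\{-TL^2u^2/(2A^2)\}.
\]
Finally, $\E[W\mid\mathcal G_{-n}]\to\E W$ almost surely, by backward martingale convergence and Kolmogorov's zero--one law.
\end{proof}

\begin{proposition}\label{eig}
Under $H_0$, we have $cI\preceq\Upsilon\preceq CI$, and $\|a_j\|_1\le C\sqrt s$ for $j\in J$.
\end{proposition}

\begin{proof}
The upper bound on $\Upsilon$ follows from $\E(z_j^*)^2\le\E z_j^2\le C$. Given $\mathcal H_{t-1}$, the variables $x_1(t),\dots,x_p(t)$ are independent, since the only random part of $x_k(t)$ is $\kappa_k(1)Y_k(t-1)$. Each has conditional variance at least $c_*=\kappa_{\min}^2\lambda_{\min}(1-\lambda_{\max})$.

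Fix $j\in J$, and condition on $\mathcal H_{t-1}$ and on all $x_k(t)$ with $k\ne j$. As $\beta_{ij}=0$, this fixes $\sigma(t)\le1$ and $z_{-j}(t)$. So $z_j^*(t)$ has conditional variance at least $c_*$, and $\E(z_j^*)^2\ge c_*$. Now $\E[z_j^*z_k]$ equals $\E(z_j^*)^2$ if $k=j$, and zero otherwise. For a unit vector $u\in\mathbb R^d$, the Cauchy--Schwarz inequality therefore gives
\[
c_*\le\E\big[(u^\top z_J^*)(u^\top z_J)\big]\le C\,(u^\top\Upsilon u)^{1/2}.
\]

Under (U), $\sum_{k\ge1}a_{jk}^2\le1+B^2$. Under (S), $\sigma z_j^*=\sum_{k\ge0}a_{jk}x_k$, so
\[
c_*\sum_{k\ge1}a_{jk}^2\le\E\,\Var\{\sigma(t)z_j^*(t)\mid\mathcal H_{t-1}\}\le\E(z_j^*)^2\le C.
\]
In both cases $a_j$ has at most $s+1$ nonzero entries, so $\sum_{k\ge1}|a_{jk}|\le C\sqrt s$. Since $z_0\ge1$, also $|a_{j0}|\le\E|z_j^*|+C\sum_{k\ge1}|a_{jk}|\le C\sqrt s$.
\end{proof}

\begin{lemma}\label{pert}
Let $R,R'\ge0$ satisfy $|R'-R|\le h(1+R)$ outside an event of probability $\pi$. Then $D(R')\le D(R)+\pi+Ch$, where $C$ depends only on $d$.
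\end{lemma}

\begin{proof}
We may assume $h\le1/2$. Outside the exceptional event, $\log(1+R')$ and $\log(1+R)$ then differ by at most $2h$. The claim follows because $\log(1+\|Z\|)$ has a bounded density.
\end{proof}

\begin{proposition}\label{clt}
Let $0<\alpha\le1/2$. For $1\le t\le T$, let $v_t\in\mathbb R^d$ be $\mathcal H_t$-measurable with $\|v_t\|\le\alpha$. Let $\xi_t$ be $\mathcal H_{t+1}$-measurable with $\E[\xi_t\mid\mathcal H_t]=0$, $\E[\xi_t^2\mid\mathcal H_t]=1$ and $|\xi_t|\le M$. Then, with $C$ depending only on $d$ and $M$,
\[
D\Big(\Big\|\sum_{t=1}^Tv_t\xi_t\Big\|\Big)
\le\P\Big(\Big\|\sum_{t=1}^Tv_tv_t^\top-I\Big\|>\alpha\Big)+C\sqrt\alpha\,\log(1/\alpha).
\]
\end{proposition}

\begin{proof}
Let $V_t=\sum_{n=1}^tv_n\xi_n$ and $\Sigma_t=(1+2\alpha)I-\sum_{n=1}^tv_nv_n^\top$. Let $\tau$ be the last $t\in\{0,\dots,T\}$ with $\Sigma_t\succeq\alpha I$. As $\Sigma_t$ is decreasing and $\mathcal H_t$-measurable, $\{t\le\tau\}\in\mathcal H_t$. Take $Z$ independent of everything else, fix $r\ge0$, and put $\varphi(y,\Sigma)=\P(\|y+\Sigma^{1/2}Z\|\le r)$.

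On $\{t\le\tau\}$, let $\psi(u)=\varphi(V_{t-1}+uv_t,\Sigma_t)$ and $q_t=v_t^\top\Sigma_t^{-1}v_t\le\alpha$. Given $\mathcal H_t$, $\psi(u)$ is the standard Gaussian measure of a fixed set translated by $u\sqrt{q_t}$ in a fixed direction. Differentiating the Gaussian density gives $|\psi'''|\le Cq_t^{3/2}$. Let $N$ be an independent standard normal variable. Since $\Sigma_{t-1}=\Sigma_t+v_tv_t^\top$,
\[
\varphi(V_t,\Sigma_t)=\psi(\xi_t),\qquad \varphi(V_{t-1},\Sigma_{t-1})=\E[\psi(N)\mid\mathcal H_t].
\]
The first two conditional moments of $\xi_t$ and $N$ agree. Expanding $\psi$ to second order at zero and summing over $t$, we obtain
\[
\big|\E\varphi(V_\tau,\Sigma_\tau)-\varphi(0,\Sigma_0)\big|\le C\,\E\sum_{t\le\tau}q_t^{3/2}.
\]
Because $\det\Sigma_{t-1}=(1+q_t)\det\Sigma_t$ and $q_t\le2\log(1+q_t)$,
\[
\sum_{t\le\tau}q_t^{3/2}\le2\sqrt\alpha\,\log\frac{\det\Sigma_0}{\det\Sigma_\tau}\le2d\sqrt\alpha\,\log(2/\alpha).
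\]
Also, $\varphi(0,\Sigma_0)$ is within $C\alpha$ of $\P(\|Z\|\le r)$, by Lemma~\ref{pert}. Hence $R=\|V_\tau+\Sigma_\tau^{1/2}Z\|$ satisfies $D(R)\le C\sqrt\alpha\log(1/\alpha)$.

If $\|\sum_tv_tv_t^\top-I\|\le\alpha$, then $\tau=T$ and $\Sigma_T\preceq3\alpha I$, so $\big|\|V_T\|-R\big|\le\sqrt{3\alpha}\,\|Z\|$. By Markov's inequality, $\P\{\|Z\|>\log(1/\alpha)\}\le\alpha\,\E e^{\|Z\|}\le C\alpha$. Lemma~\ref{pert} with $h=\sqrt{3\alpha}\log(1/\alpha)$ completes the proof.
\end{proof}

\end{document}
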